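# A Direct Proof of the Sample Average Approximation Theorem for 2-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a short proof of the theorem of Swamy and Shmoys [10] that the *Sample Average Approximation* (SAA) method solves a broad class of *2-stage stochastic linear programs with recourse* to near-optimality with polynomially many samples. In such a program, a first-stage decision $x$ is made while the requirements are still unknown. A *scenario* $A$ is then drawn from a probability distribution, and whatever $x$ leaves unmet must be paid for at second-stage prices. These may exceed the first-stage prices by a factor of up to $\lambda$.

In symbols, let $w^{\mathrm I}$ be the vector of first-stage prices, and let $f_A(x)$ be the cost of the cheapest way to complete $x$ in scenario $A$. The total cost in that scenario is $F_A(x)=w^{\mathrm I}\cdot x+f_A(x)$. The task is to minimize $h(x)=\mathrm E_A[F_A(x)]$ over a set $\mathcal P\subseteq\mathbb R^m_{\ge0}$. We fix an optimal solution $x^*$ and write $OPT=h(x^*)$.

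## 2 The Sample Average Approximation method

The SAA method draws independent scenarios $A_1,\dots,A_{\mathcal N}$ and minimizes $\hat h(x)=\frac1{\mathcal N}\sum_i F_{A_i}(x)$ in place of $h$. Swamy and Shmoys [10, Theorem 3.8] proved that, with probability at least $1-\delta$, *every* minimizer $\hat x$ of $\hat h$ satisfies $h(\hat x)\le(1+\gamma)\,OPT+8\epsilon$. Their sample size is polynomial in the input size, $\lambda$, $\frac1\gamma$, $\ln\frac1\epsilon$ and $\ln\frac1\delta$. We prove this for the same class of programs, with a smaller bound on $\mathcal N$. The only result we quote is Hoeffding's inequality.

The classical analysis of the method is due to Kleywegt, Shapiro and Homem-de-Mello [5] for finite $\mathcal P$; see [8] and [1, Theorem 5] for general $\mathcal P$. It estimates $h(y)-h(x^*)$ to a common additive accuracy at all points $y$ of a grid. The sample size is then governed by the point where $F_A(y)-F_A(x^*)$ fluctuates most, and need not be polynomial.

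Three earlier works overcome this obstacle.

- Swamy and Shmoys [10] compare subgradients instead of values. They obtain the subgradients from LP duality, enlarge the grid by chains of points between all pairs of grid points, and carry an approximate subgradient inequality along a chain.
- Charikar, Chekuri and Pál [2] gave the simplest earlier proof that we know. They separate cheap scenarios from expensive ones by a threshold. A Chernoff bound handles the cheap ones. The expensive ones are shown to be rare, both in the distribution and in the sample, and their effect on cost differences is bounded using $\lambda$. The argument needs nonnegative costs in each scenario, and its sample size grows as $\gamma^{-4}$. They also treat approximation algorithms for the sampled problem, which we do not.
- Nemirovski and Shapiro [6] also obtain a polynomial bound for relative accuracy. According to the account of an early version in [10], they eliminate some first-stage decisions and apply the bound of [5] to what remains. We have seen only the abstract and opening of [6], so our comparison rests on that account, and we cannot exclude further overlap.

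Our proof keeps the grid and union bound of the classical analysis, but drops the common accuracy. To reject a poor solution $y$, it is enough to estimate its gap $h(y)-h(x^*)$ to within *half of that gap*. In every scenario, $|F_A(y)-F_A(x^*)|$ is at most $3\lambda/\gamma$ times the same gap. The gap therefore cancels in Hoeffding's inequality, and one sample size works for every poor solution, however large its fluctuations are. There is no need to split the scenarios or shrink the feasible region, and the proof of the theorem uses neither duality nor convexity.

The ingredients have precedents. Bounding cost differences by $\lambda$ times first-stage costs, and charging those to the objective, is how [2] treats expensive scenarios. The corresponding bounds for subgradients appear in [9] and [10]. Measuring a deviation against its own mean is familiar in learning theory (see, e.g., [3]). The simplification comes from applying this one estimate to all scenarios and all poor solutions, after which the other steps of the earlier proofs can be omitted.

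## 3 Analysis of the SAA method

The class of programs, introduced by Shmoys and Swamy [9], is

$$\min_{x\in\mathcal P}\quad h(x)=w^{\mathrm I}\cdot x+\mathrm E_A\big[f_A(x)\big],\tag{P}$$

$$\begin{aligned}\text{where}\quad f_A(x)\;=\;\min\quad & w^A\cdot r+q^A\cdot s\\ \text{s.t.}\quad & B^As\ \ge h^A\\ & D^As+T^A(x+r)\ \ge j^A\\ & r\in\mathbb R^m_{\ge0},\ s\in\mathbb R^n_{\ge0}.\end{aligned}$$

As in [10], we assume that

- (a) $T^A\ge\mathbf 0$ for all $A$, and
- (b) at each $x\in\mathcal P$, every $f_A(x)$ is finite and $0\le\mathrm E_A[f_A(x)]<\infty$.

An individual $f_A(x)$ may be negative. The prices satisfy $w^{\mathrm I}\ge\mathbf 0$ and $w^A\le\lambda w^{\mathrm I}$ for all $A$, where $\lambda\ge1$. In [10], $\mathcal P\subseteq\mathbb R^m_{\ge 0}$ is a polytope within distance $R$ of the origin, with $\ln R$ polynomial in the input size. We need only that $\mathcal P$ is a nonempty closed subset of $[0,R]^m$, so integrality constraints on $x$ are also allowed.

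Fix $\epsilon>0$, $\delta\in(0,1)$ and, without loss of generality, $\gamma\in(0,1]$. We measure distances in first-stage prices, writing $\|z\|_w=\sum_{S=1}^m w^{\mathrm I}_S|z_S|$.

**Lemma 3.1** *For all $x,y\in\mathcal P$ and every scenario $A$, we have $|F_A(x)-F_A(y)|\le\lambda\|x-y\|_w$. By averaging, the same bound holds for $h$ and $\hat h$.*

**Proof :** Let $u=\max(y-x,\mathbf 0)$ and $v=\max(x-y,\mathbf 0)$, taken coordinatewise, and let $(r,s)$ be optimal for $f_A(y)$. Since $x+u\ge y$ and $T^A\ge\mathbf 0$, the pair $(r+u,s)$ is feasible for $f_A(x)$. Hence

$$F_A(x)-F_A(y)\ \le\ w^{\mathrm I}\cdot(x-y)+w^A\cdot u\ \le\ w^{\mathrm I}\cdot v+\lambda\,w^{\mathrm I}\cdot u\ \le\ \lambda\|x-y\|_w.$$

Exchanging $x$ and $y$ gives the other direction. ■

Hoeffding's inequality [4, Theorem 2] states that if $\bar Z$ is the average of $\mathcal N$ independent random variables with values in $[-b,b]$ and mean $\mu$, then $\Pr[\bar Z\le\mu-t]\le e^{-\mathcal Nt^2/(2b^2)}$ for all $t>0$.

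**Lemma 3.2** *Let $y\in\mathcal P$ have gap $\mu=h(y)-OPT>0$, and suppose that $\mu\ge\gamma\cdot OPT$. Then*

$$\Pr\big[\hat h(y)-\hat h(x^*)\le\mu/2\big]\ \le\ e^{-\mathcal N\gamma^2/(72\lambda^2)}.$$

**Proof :** The quantity $\hat h(y)-\hat h(x^*)$ is the average of $\mathcal N$ independent copies of $Z=F_A(y)-F_A(x^*)$, which has mean $\mu$. Using in turn Lemma 3.1 with $y,x^*\ge\mathbf 0$, assumption (b), and $OPT\le\mu/\gamma$, we get

$$|Z|\ \le\ \lambda\big(w^{\mathrm I}\cdot y+w^{\mathrm I}\cdot x^*\big)\ \le\ \lambda\big(h(y)+h(x^*)\big)\ =\ \lambda(\mu+2\,OPT)\ \le\ \frac{3\lambda\mu}{\gamma}.$$

Apply Hoeffding's inequality with $b=3\lambda\mu/\gamma$ and $t=\mu/2$. ■

**Theorem 3.3** *Let $k=1+\big\lfloor\lambda R\|w^{\mathrm I}\|_1/(2\epsilon)\big\rfloor$, and let*

$$\mathcal N\ \ge\ \frac{72\lambda^2}{\gamma^2}\Big(m\ln k+\ln\frac1\delta\Big).\tag{1}$$

*Then, with probability at least $1-\delta$, every $\hat x\in\mathcal P$ that minimizes $\hat h$, exactly or to within an additive $2\epsilon$, satisfies $h(\hat x)\le(1+\gamma)\,OPT+8\epsilon$.*

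**Proof :** Call $x\in\mathcal P$ *bad* if $h(x)>(1+\gamma)\,OPT+8\epsilon$. Since $OPT\ge0$, the gap of a bad point exceeds both $\gamma\cdot OPT$ and $8\epsilon$.

Cut $[0,R]^m$ into $k^m$ cubes of side $R/k$. Before sampling, choose one bad point from each cube that contains one. By Lemma 3.2, (1) and the union bound, with probability at least $1-\delta$ every chosen point $y$ has $\hat h(y)>\hat h(x^*)+4\epsilon$.

Suppose this happens. Any bad point $x$ shares a cube with a chosen point $y$, so $\lambda\|x-y\|_w\le\lambda R\|w^{\mathrm I}\|_1/k\le2\epsilon$. By Lemma 3.1,

$$\hat h(x)\ \ge\ \hat h(y)-2\epsilon\ >\ \hat h(x^*)+2\epsilon.$$

Thus no bad point minimizes $\hat h$ to within $2\epsilon$. ■

The bound (1) is polynomial in the input size, $\lambda$, $\frac1\gamma$, $\ln\frac1\epsilon$ and $\ln\frac1\delta$, so this completes the proof of Theorem 3.8 of [10]. (The statement there leaves $\lambda$ implicit. It appears in the proof, and dependence on it is necessary [9].) The explicit sample size in [10] is

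$$O\Big(\frac{m\lambda^2}{\gamma^2}\,\log^2\Big(\frac{2KR}{\epsilon}\Big)\,\ln\Big(\frac{KRm}{\epsilon V\delta}\Big)\Big),$$

where $K=\lambda\|w^{\mathrm I}\|_2$ and $V\le1$ is the radius of a ball inside $\mathcal P$. Since $k\le1+KR\sqrt m/(2\epsilon)$, the bound (1) saves the squared logarithm and does not involve $V$.

**A purely multiplicative guarantee.** Swamy and Shmoys go on to remove the additive error, using an extra assumption on the costs and a preliminary round of sampling. Lemma 3.2 gives this consequence without either. Here, for the first time, we use convexity, through the standard device of restricting attention to one level set (see, e.g., [7, Theorem 1]).

**Corollary 3.4** *Suppose that $\mathcal P$ is convex and that (1) holds with $k=\lceil4\lambda m/\gamma\rceil$. Then, with probability at least $1-\delta$, every minimizer $\hat x$ of $\hat h$ over $\mathcal P$ satisfies $h(\hat x)\le(1+\gamma)\,OPT$.*

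**Proof :** Fix $\mu>0$ with $\mu\ge\gamma\cdot OPT$, and let $L=\{y\in\mathcal P:h(y)=OPT+\mu\}$. For $y\in L$, each of the $m$ numbers $w^{\mathrm I}_Sy_S$ lies in $[0,2\mu/\gamma]$, by (b). Cutting this interval into $k$ equal parts splits $L$ into at most $k^m$ classes, each of $\|\cdot\|_w$-diameter at most $2\mu m/(\gamma k)\le\mu/(2\lambda)$. Apply Lemma 3.2 to one point of each class. By the union bound and Lemma 3.1, with probability at least $1-\delta$ we have $\hat h(z)>\hat h(x^*)$ for all $z\in L$.

On this event, every minimizer $\hat x$ has $h(\hat x)<OPT+\mu$. Otherwise, by continuity of $h$, the segment from $x^*$ to $\hat x$ would contain a point $z\in L$. Each $f_A$ is convex, as one sees by taking convex combinations of feasible solutions. So $\hat h$ is convex and $\hat h(z)\le\hat h(x^*)$, a contradiction.

If $OPT>0$, take $\mu=\gamma\cdot OPT$. If $OPT=0$, take $\mu=1/i$ for $i=1,2,\dots$. The events "every minimizer has $h(\hat x)<1/i$" are decreasing and each has probability at least $1-\delta$, so their intersection does too. ■

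**Extension to continuous distributions.** The distribution enters the analysis only through assumption (b) and the means of the bounded variables $F_A(y)-F_A(x)$. All of the above therefore holds unchanged for any distribution on scenarios, provided that $f_A(x)$ is measurable in $A$ for each $x\in\mathcal P$. This includes the continuous setting of [10].
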